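\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb,amsfonts}
\usepackage[cmex10]{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\len}{\mathtt{len}}

\begin{document}

\title{A Short Proof of Space Bounds for $\alpha$-Perfect Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A minimal $\alpha$-perfect hashing scheme receives $k$ keys from a universe of size $n$ and describes a hash function into $k$ values under which, on average, at least $\alpha k$ of these keys avoid collisions. The encoder and decoder share randomness at no cost, and space is measured by the expected length of a prefix-free description. Song and Telatar bounded this space from above by combining the strong functional representation lemma with an entropy estimate for a permuted urn process. In this paper, we give a short, elementary proof of their theorem which needs neither ingredient. We store the index of the first random hash function having a prescribed number of collision-free keys, and we bound the cost using the binomial theorem. For all $n \geq k \geq 1$ and $1/e \leq \alpha \leq 1$, this takes at most $kD(\alpha\|1/e) + \log(k+1) + 3$ bits, where $D$ is the binary divergence. A separate argument shows that, for these $\alpha$, the rate of $D(\alpha\|1/e)$ bits per key is optimal when $n$, and then $k$, tend to infinity.
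\end{abstract}

\section{Introduction}

A minimal perfect hash function for a set $\cA \subseteq [n]$ of $k$ keys is a map $h: [n] \to [k]$ which gives every key of $\cA$ a value of its own. Such functions are used to address static lookup tables \cite{survey} and to assign transmission slots to the active users of a random access network \cite{kang-yu}. When the universe is large, describing one takes about $\log(e)$ bits per key \cite{mehlhorn,fredman-komlos,kang-yu}. The upper bound comes from brute-force search: try random functions until one succeeds, and record its index.

Song and Telatar \cite{song-telatar} introduced minimal $\alpha$-perfect hashing, in which only an expected fraction $\alpha$ of the keys must avoid collisions. Their main theorem shows that the required space falls below the straight line between uniformly random hashing and perfect hashing. Their proof has two parts. First, the Poisson sampling scheme behind the strong functional representation lemma \cite{sfrl} reduces the task to finding a distribution on $[k]^k$ with few collisions and large entropy. Second, they build such a distribution by permuting draws from an urn, and estimate its entropy by conditioning on the pattern of collisions. The second part uses an identity between conditional entropies, for which they give an informal argument.

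In this paper, we observe that brute-force search is already enough. The collision constraint involves a single integer, the number of collision-free keys, so there is no need to simulate a distribution on $[k]^k$. We draw a target for this integer and wait for a hash function which meets it exactly. To choose the distribution of the target, we only need a lower bound on one generating function.

The tools we use are classical: exponential tilting \cite{dembo-zeitouni}, Golomb codes \cite{golomb} and, for the lower bound, Poissonization \cite{mitzenmacher-upfal}. Large deviation principles for occupancy counts in general are developed in \cite{boucheron,dupuis}. Groot Koerkamp et al.\ \cite{koerkamp} show that brute-force search is optimal for a different relaxation of perfect hashing, in which each value may receive a bounded number of keys, and evaluate its cost with a local limit theorem. Our proofs do not depend on these results.

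\subsection{Main Results}

Let $L^*(n,k,\alpha)$ be the optimal expected description length and $R^*(\alpha)$ the corresponding asymptotic number of bits per key, in the common randomness model of Section~\ref{sec:problem}. For $\alpha \in [0,1]$ and $\varepsilon \geq 0$, put $\lambda = \big( \frac{\alpha - 1/e}{1-1/e} \big)^+$ and
\begin{equation}
\label{eq:G}
\begin{split}
    &G_\varepsilon(\alpha) = \lambda \log(e) \\
    &\quad - \lambda \log\left( \frac{1 - \frac{\lambda - \varepsilon}{2}}{1 - \frac{\lambda - \varepsilon}{2} - \left(1 - \frac{1}{e}\right)(1 - \lambda - \varepsilon)} \right).
\end{split}
\end{equation}
The theorem of Song and Telatar \cite[Theorem 1]{song-telatar} states that
\begin{equation}
\label{eq:st}
\begin{split}
    L^*(n,k,\alpha) &\leq k\,G_{1/k}(\alpha) + O(\log k), \\
    R^*(\alpha) &\leq G_0(\alpha).
\end{split}
\end{equation}

Let $I(\alpha) = 0$ for $\alpha \leq 1/e$. For $\alpha \geq 1/e$, let $I(\alpha)$ be the binary divergence $D(\alpha\|1/e)$, that is,
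\begin{equation}
\label{eq:I}
    I(\alpha) = \alpha \log(e\alpha) + (1-\alpha) \log\left( \frac{1-\alpha}{1-1/e} \right).
\end{equation}
Theorem~\ref{thm:upper} shows that for all $n \geq k \geq 1$ and $\alpha \in [0,1]$,
\begin{equation*}
    L^*(n,k,\alpha) \leq k I(\alpha) + \log(k+1) + 3.
\end{equation*}
Since $I \leq G_0 \leq G_{1/k}$, this gives both parts of \eqref{eq:st}, with an explicit remainder which is uniform in $n$ and $\alpha$.

We then show in Theorem~\ref{thm:lower}, which is not needed for \eqref{eq:st}, that $R^*(\alpha) = I(\alpha)$. This is strictly less than $G_0(\alpha)$ for $1/e < \alpha < 1$. For example, $I(0.9) \approx 0.896$, whereas $G_0(0.9) \approx 0.984$.

\subsection{Notation}

Logarithms and the entropy $H(\cdot)$ are taken in base $2$, with the conventions $0 \log(0) = 0$ and $0^0 = 1$. We write $[n]$ for $\{1, \cdots, n\}$, $\binom{[n]}{k}$ for the family of its $k$-element subsets, and $(x)^+$ for the positive part of $x$. The length of a binary string $y$ is $\len(y)$.

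\section{Problem Formulation}
\label{sec:problem}

We work in the model of \cite{song-telatar}. Fix $n \geq k \geq 1$, and let $\cH_{n,k}$ be the set of maps from $[n]$ to $[k]$. For $\cA \in \binom{[n]}{k}$ and $h \in \cH_{n,k}$, the number of keys of $\cA$ which share their value with no other key of $\cA$ is
\begin{equation}
    s(\cA,h) = \big| \{ i \in [k] : |\cA \cap h^{-1}(i)| = 1 \} \big|.
\end{equation}

A hashing scheme $(f,g,Z)$ has a common random variable $Z$, whose distribution does not depend on the input $\cA$. The encoder produces a binary string $f(\cA,Z)$, and the decoder turns it into a hash function $g(f(\cA,Z),Z) \in \cH_{n,k}$. For each realization $z$, the range of $f(\cdot,z)$ must be prefix-free. The scheme is $\alpha$-perfect if
\begin{equation}
    \E\big[ s(\cA, g(f(\cA,Z),Z)) \big] \geq \alpha k
\end{equation}
for every $\cA$, and its space is $L = \max_{\cA} \E[\len(f(\cA,Z))]$. The infimum of $L$ over $\alpha$-perfect schemes is $L^*(n,k,\alpha)$, and
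\begin{equation}
    R^*(\alpha) = \limsup_{k \to \infty} \limsup_{n \to \infty} \frac{1}{k} L^*(n,k,\alpha).
\end{equation}

\section{Uniformly Random Hashing}

In this section, we prove the one fact about random hash functions that we need. Let $C$ be uniform on $\cH_{n,k}$ and define
\begin{equation}
    q_j = \Pr(s(\cA,C) = j), \qquad M(t) = \sum_{j=0}^{k} q_j t^j.
\end{equation}
These quantities are the same for every $\cA$. We compare $M$ with the generating function $\phi^k$ of a $\mathrm{Binomial}(k,1/e)$ variable, where
\begin{equation}
    \phi(t) = 1 + \frac{t-1}{e}.
\end{equation}

\begin{lem}
\label{lem:gen}
    We have $q_k \geq e^{-k}$, and $M(t) \geq \phi(t)^k$ for all $t \geq 1$.
\end{lem}
\begin{IEEEproof}
    Let $B_i$ indicate that $C$ sends exactly one key of $\cA$ to the value $i$. Condition on $B_i = 1$ for some $k-m$ given values $i$, where $m \geq 1$, and on which keys take these values. The other $m$ keys are then independent and uniform over the other $m$ values. Hence any given one of those values receives exactly one key with conditional probability $(1 - 1/m)^{m-1} \geq 1/e$. By the chain rule, every $\cW \subseteq [k]$ satisfies
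    \begin{equation}
    \label{eq:joint}
        \E\Big[ \prod_{i \in \cW} B_i \Big] \geq e^{-|\cW|}.
    \end{equation}
    Taking $\cW = [k]$ gives the first claim. For the second, expand $t^{s(\cA,C)} = \prod_{i} (1 + (t-1)B_i)$ and take expectations to get
    \begin{equation*}
        M(t) \geq \sum_{\cW \subseteq [k]} \left( \frac{t-1}{e} \right)^{|\cW|} = \phi(t)^k,
    \end{equation*}
    as required.
\end{IEEEproof}

An estimate equivalent to \eqref{eq:joint} appears in \cite{song-telatar}, where it is derived from Stirling's formula as a bound on the entropy of the unpermuted urn draws.

\section{Hashing via a Random Target}

We now describe the scheme. It is the usual brute-force search, except that the number of collision-free keys to search for is itself part of the common randomness. Mixing schemes through the common randomness is also the idea behind the baseline strategy in \cite[Section III]{song-telatar}.

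\begin{lem}
\label{lem:search}
    Let $J$ be a random variable taking values in $\{ j : q_j > 0 \}$, with $\E[J] \geq \alpha k$. Then,
    \begin{equation}
        L^*(n,k,\alpha) \leq \E[\log(1/q_J)] + 3.
    \end{equation}
\end{lem}
\begin{IEEEproof}
    Let $Z = (J, C^{(1)}, C^{(2)}, \cdots)$ have independent entries, with each $C^{(i)}$ uniform on $\cH_{n,k}$. We discard the null event that some member of $\cH_{n,k}$ never appears. The encoder sends the first index $T$ with $s(\cA, C^{(T)}) = J$, and the decoder outputs $C^{(T)}$. This is $\alpha$-perfect since $\E[J] \geq \alpha k$.

    Given $J = j$, the index $T$ is geometric with mean $1/q_j$. Let $b = \lceil \log(1/q_j) \rceil$. Encode $T$ by $\lfloor (T-1)/2^b \rfloor$ ones, a zero, and the $b$ lowest bits of $T-1$. This Golomb code is prefix-free, and its expected length is at most
    \begin{equation*}
        \frac{1}{q_j 2^b} + 1 + b \leq \log(1/q_j) + 3.
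    \end{equation*}
    Averaging over $J$ completes the proof.
\end{IEEEproof}

\section{Space Bounds for Minimal $\alpha$-Perfect Hashing}

The function $I$ enters through the standard formula
\begin{equation}
\label{eq:dual}
    I(\alpha) = \sup_{t \geq 1} \big\{ \alpha \log(t) - \log \phi(t) \big\}.
\end{equation}
To verify it, note that the derivative of the expression in braces has the sign of $(e-1)\alpha - (1-\alpha)t$. The supremum is therefore attained at $t = 1$ if $\alpha \leq 1/e$, attained at $t = (e-1)\alpha/(1-\alpha)$ if $1/e < \alpha < 1$, and approached as $t \to \infty$ if $\alpha = 1$. In each case, substitution gives $I(\alpha)$.

\subsection{Upper Bound}

We first check that $I$ lies below the expressions in \eqref{eq:st}. The midpoint estimate used here is a continuous version of the Jensen step in \cite[(49)--(50)]{song-telatar}.

\begin{lem}
\label{lem:compare}
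    For $\alpha \in [0,1]$ and $\varepsilon \geq 0$, we have $I(\alpha) \leq G_0(\alpha) \leq G_\varepsilon(\alpha)$. The first inequality is strict if $1/e < \alpha < 1$.
\end{lem}
\begin{IEEEproof}
    The second inequality follows from \eqref{eq:G}, because
    \begin{equation*}
        \frac{1-\lambda-\varepsilon}{1 - (\lambda-\varepsilon)/2} \leq \frac{1-\lambda}{1-\lambda/2}.
    \end{equation*}
    In the first, both sides equal $0$ if $\alpha \leq 1/e$ and $\log(e)$ if $\alpha = 1$. Otherwise $0 < \lambda < \alpha < 1$, with
    \begin{equation}
    \label{eq:ids}
        e(\alpha - \lambda) = 1 - \lambda = \frac{1-\alpha}{1-1/e}.
    \end{equation}
    The function $\psi(u) = \log \frac{e(\alpha-u)}{1-u}$ is strictly concave on $[0,\lambda]$, since $(1-u)^{-2} < (\alpha-u)^{-2}$. It has the antiderivative
    \begin{equation*}
        (1-u)\log(1-u) - (\alpha-u)\log(e(\alpha-u)).
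    \end{equation*}
    Using \eqref{eq:ids} for the two equalities, we obtain
    \begin{equation*}
        I(\alpha) = \int_0^\lambda \psi(u)\,du < \lambda\,\psi(\lambda/2) = G_0(\alpha)
    \end{equation*}
    by Jensen's inequality.
\end{IEEEproof}

It remains to choose the target $J$, which we do by tilting the probabilities $q_j$.

\begin{thm}
\label{thm:upper}
    For all $n \geq k \geq 1$ and $\alpha \in [0,1]$,
    \begin{equation}
    \label{eq:upper}
        L^*(n,k,\alpha) \leq k I(\alpha) + \log(k+1) + 3.
    \end{equation}
    In particular, both bounds in \eqref{eq:st} hold.
\end{thm}
\begin{IEEEproof}
    If $\alpha = 1$, take $J = k$ in Lemma~\ref{lem:search} and use $q_k \geq e^{-k}$. If $\alpha < 1$, consider for $t \geq 1$ the distribution
    \begin{equation}
    \label{eq:tilt}
        \Pr(J = j) = \frac{q_j t^j}{M(t)}, \qquad 0 \leq j \leq k.
    \end{equation}
    Its mean is continuous in $t$ and tends to $k$ as $t \to \infty$, because $q_k > 0$. Take the smallest $t \geq 1$ for which $\E[J] \geq \alpha k$. Then either $t = 1$ or $\E[J] = \alpha k$, so $\E[J]\log(t) = \alpha k \log(t)$. By \eqref{eq:tilt}, Lemma~\ref{lem:gen}, and \eqref{eq:dual},
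    \begin{align*}
        \E[\log(1/q_J)] &= H(J) + \E[J]\log(t) - \log M(t) \\
        &\leq \log(k+1) + k\big( \alpha\log(t) - \log\phi(t) \big) \\
        &\leq \log(k+1) + k I(\alpha).
    \end{align*}
    Lemma~\ref{lem:search} now gives \eqref{eq:upper}, and hence $R^*(\alpha) \leq I(\alpha)$. The bounds \eqref{eq:st} follow by Lemma~\ref{lem:compare}.
\end{IEEEproof}

\subsection{A Matching Lower Bound}

The proof of \eqref{eq:st} is now complete. As a supplement, we show that no scheme has a better asymptotic rate. We use Poissonization to bound a generating function from above, and then apply the usual source coding argument based on the inequalities of Kraft and Jensen.

\begin{thm}
\label{thm:lower}
    For all $n \geq k \geq 1$ and $\alpha \in [0,1]$,
    \begin{equation}
    \label{eq:lower}
        L^*(n,k,\alpha) \geq k I(\alpha) + \log(\rho),
    \end{equation}
    where $\rho = \binom{n}{k} (k/n)^k e^{-k}$. Consequently, $R^*(\alpha) = I(\alpha)$.
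\end{thm}
\begin{IEEEproof}
    Fix $t \geq 1$ and $h \in \cH_{n,k}$. Give the keys of $[n]$ independent $\mathrm{Poisson}(k/n)$ multiplicities. The total multiplicities of the sets $h^{-1}(i)$ are independent Poisson variables, and a Poisson variable of mean $\mu$ equals $1$ with probability $\mu e^{-\mu} \leq 1/e$. The number $S$ of totals equal to $1$ therefore satisfies $\E[t^S] \leq \phi(t)^k$.

    With probability $\rho$, the multiplicities form the indicator vector of some $\cA \in \binom{[n]}{k}$. Given this event, $\cA$ is uniform and $S = s(\cA,h)$. Thus, for a uniformly random $\cA$ and every fixed $h$,
    \begin{equation}
    \label{eq:poisson}
        \E\big[ t^{s(\cA,h)} \big] \leq \phi(t)^k / \rho.
    \end{equation}

    Now run an $\alpha$-perfect scheme of finite space $L$ on a uniform $\cA$ independent of $Z$. Let $Y = f(\cA,Z)$ and $V = s(\cA, g(Y,Z))$. When $Z = z$, we have
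    \begin{equation*}
        2^{-\len(Y)}\, t^{V} \leq \sum_{y} 2^{-\len(y)}\, t^{s(\cA, g(y,z))},
    \end{equation*}
    where $y$ runs over the range of $f(\cdot,z)$. By \eqref{eq:poisson} and Kraft's inequality $\sum_y 2^{-\len(y)} \leq 1$, it follows that $\E[2^{-\len(Y)} t^V] \leq \phi(t)^k/\rho$. Since $\E[\len(Y)] \leq L$ and $\E[V] \geq \alpha k$, Jensen's inequality yields
    \begin{equation*}
        -L + \alpha k \log(t) \leq k \log\phi(t) - \log(\rho).
    \end{equation*}
    Optimizing over $t$ with \eqref{eq:dual} proves \eqref{eq:lower}.

    Finally, $\rho \to k^k e^{-k}/k!$ as $n \to \infty$, and this limit is $\Theta(k^{-1/2})$ by Stirling's formula. Hence $R^*(\alpha) \geq I(\alpha)$, and Theorem~\ref{thm:upper} gives equality.
\end{IEEEproof}

\section{Conclusion}

This paper gives an elementary proof of the space bounds of Song and Telatar for minimal $\alpha$-perfect hashing. The scheme is a brute-force search with a random target, and its analysis rests on comparing one generating function with that of a binomial distribution. With free common randomness, the resulting rate is optimal as $n$, and then $k$, tend to infinity: it is zero for $\alpha \leq 1/e$ and $D(\alpha\|1/e)$ bits per key for $\alpha \geq 1/e$.

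\end{document}
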